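\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{A Direct Proof of the Tree Characterization of Necessary Maximin Losers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof for Necessary Maximin Losers}
\institute{}
\maketitle

\begin{abstract}
A candidate is a necessary loser of a partial weighted tournament if it loses in every completion. Contet, Grandi and Mengin characterized the necessary losers of the maximin rule by the existence of a certain tree, through a reduction to bipartite matching and Hall's theorem. We give a short direct proof, for any number of voters, by inspecting a minimal set of rivals that always contains one who outscores the candidate's best possible score. The same argument applies to the weighted uncovered set, defined by strict covering. There we prove their tree characterization for an odd number of voters, show that it fails for every even number, and give a corrected characterization that holds for all numbers of voters.

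\keywords{Computational Social Choice \and Tournaments \and Necessary Losers}
\end{abstract}

\section{Introduction}

How much of an election must be shown to a defeated candidate to convince them that they lost? Research on procedural justice suggests that accounting for a decision helps people to accept it~\cite{tyler}. For rules based on pairwise comparisons, one such account is a subset of the comparisons that already settles the matter. Contet, Grandi and Mengin developed this idea first for winners~\cite{cgm-winners} and then for losers~\cite{cgm}. It belongs to the study of possible and necessary winners under incomplete information~\cite{aziz,konczak,schwartz}.

The central result of~\cite{cgm}, their Theorem~3, says that a candidate loses under maximin in all completions exactly when its rivals contain a suitable tree. Their Theorem~4 is a companion statement for the weighted uncovered set. The proof of Theorem~3, which is the only one we know of, builds on the matching algorithm of Aziz et al.~\cite{aziz}. After a case distinction on the candidate's best score, it constructs a directed graph and then a bipartite incidence graph, translates completions into matchings and back, applies Hall's theorem~\cite{hall}, and extracts a tree from a set that violates Hall's condition.

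We work with the completions themselves. Take a minimal set of rivals whose scores cannot all be kept low at once. Two local changes to a completion, one on a single pair and one around a cycle, show that this set carries the required tree. The converse only uses the fact that a tree has fewer edges than vertices. No matching theory, preliminary lemma or case distinction on the score is needed.

The argument also shows exactly what happens for the weighted uncovered set. Theorem~4 of~\cite{cgm} is true when the number of voters is odd, but \emph{false as stated} when it is even. It becomes true in general once trees are replaced by directed graphs with no directed cycle of length at least three. Table~\ref{tab:overview} summarizes the results.

The ideas behind our proof have precedents. Giving all open comparisons to the candidate under study, and the resulting thresholds, come from~\cite{aziz,cgm}. The underlying graph fact is classical: a graph has an orientation without sinks~\cite{bubley} exactly when none of its components is a tree (see~\cite{cohn}). Our use of minimality is modeled on the standard argument that a minimally unsatisfiable formula has no nontrivial autarky~\cite{kbk,monien}. We use none of these results in the proofs.

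\smallskip
\noindent\textbf{Paper structure.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mm} proves the maximin characterization, and Section~\ref{sec:wuc} treats the weighted uncovered set.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Tournament solution & Voters & Certificate & Result\\
\midrule
Maximin & any number & tree & Theorem~\ref{th:mm}\\
Weighted uncovered set & odd & tree & Corollary~\ref{cor:odd}\\
Weighted uncovered set & even & a tree need not exist & Example~\ref{ex:counter}\\
Weighted uncovered set & any number & digraph without long cycles & Theorem~\ref{th:wuc}\\
\bottomrule
\end{tabular}
\smallskip
\caption{Certificates that a candidate is a necessary loser. A long cycle is a directed cycle of length at least three.}
\label{tab:overview}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Fix a number of voters $n\ge1$ and a finite set $\C$ of at least two candidates. A \emph{partial $n$-weighted tournament} $G=(\C,\mu)$ assigns to each ordered pair of distinct candidates an integer $\mu(x,y)\ge0$, with $\mu(x,y)+\mu(y,x)\le n$. A \emph{completion} of $G$ is an integer weight function $\mu'\ge\mu$ with $\mu'(x,y)+\mu'(y,x)=n$ for all distinct $x,y$. We consider two ways to select winners in a completion.

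\begin{itemize}
\item The \emph{score} of $c$ is $\min_{x\ne c}\mu'(c,x)$. The \emph{maximin rule} (MM) selects the candidates of highest score.
\item Candidate $c$ \emph{strictly covers} $l$ if $\mu'(c,l)\ge\mu'(l,c)$ and $\mu'(c,x)\ge\mu'(l,x)$ for all $x\notin\{c,l\}$, with at least one of these inequalities strict. The \emph{weighted uncovered set} (wUC) consists of the candidates that nobody strictly covers.\footnote{This is the definition spelled out and used in the proof of Theorem~4 in~\cite{cgm}. Their preliminaries give a shorter wording that does not treat the pair $\{c,l\}$ separately.} For $n=1$ it is the usual uncovered set.
\end{itemize}

A candidate is a \emph{necessary loser} of $G$ for a rule if the rule selects it in no completion. Trees are undirected and have at least one vertex. Directed graphs have no loops, but may have two opposite arcs between a pair of vertices.

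We modify completions by a single operation.

\begin{definition}
In a completion $\mu'$, candidate $c$ \emph{concedes} to $x$ when we reset $\mu'(c,x)$ to $\mu(c,x)$ and $\mu'(x,c)$ to $n-\mu(c,x)$.
\end{definition}

The result is again a completion, since $n-\mu(c,x)\ge\mu(x,c)$. Only the pair $\{c,x\}$ is affected, and the only weight that can increase is $\mu'(x,c)$.

\section{Characterizing Necessary Losers}

\subsection{Maximin}\label{sec:mm}

Fix a candidate $l$ and let
\[
t=n-\max_{c\ne l}\mu(c,l).
\]
The score of $l$ is at most $t$ in every completion, and it equals $t$ once everybody has conceded to $l$.

\begin{theorem}[{\cite[Theorem 3]{cgm}}]\label{th:mm}
Let $G=(\C,\mu)$ be a partial $n$-weighted tournament. Candidate $l$ is a necessary \textup{MM}-loser of $G$ if and only if there is a tree $(K,E)$ with $K\subseteq\C\setminus\{l\}$ such that
\begin{equation}\label{eq:mm}
\mu(c,x)>t\qquad\text{whenever } c\in K,\ x\in\C\setminus\{c\}\text{ and }\{c,x\}\notin E.
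\end{equation}
\end{theorem}

\begin{proof}
($\Leftarrow$) Any $c\in K$ satisfies $t<\mu(c,l)\le n-t$, so $t<n/2$. Fix a completion. On each edge of the tree, at most one endpoint receives less than $n/2$. As there are fewer edges than vertices, some $c\in K$ receives at least $n/2>t$ against all its neighbors. By~\eqref{eq:mm} it receives more than $t$ against everybody else, so it outscores $l$.

($\Rightarrow$) Call $K\subseteq\C\setminus\{l\}$ \emph{blocking} if in every completion some member of $K$ scores more than $t$. The set $\C\setminus\{l\}$ is blocking: if all its members scored at most $t$ in some completion, letting them concede to $l$ would make $l$ a winner. Take an inclusion-minimal blocking set $K$, which is necessarily nonempty, and let
\[
E=\bigl\{\{c,x\}\subseteq K:\ c\ne x,\ \mu(c,x)\le t\text{ and }\mu(x,c)\le t\bigr\}.
\]

\emph{Condition~\eqref{eq:mm} holds.} Suppose that $c\in K$, $\mu(c,x)\le t$ and $\{c,x\}\notin E$. By minimality, there is a completion in which all of $K\setminus\{c\}$ score at most $t$. Let $c$ concede to $x$. Now $c$ scores at most $t$, and only the weight of $x$ against $c$ can have increased. If $x\in K$, that weight was already above $t$ because $\{c,x\}\notin E$, so the score of $x$ is unchanged. Thus all of $K$ score at most $t$, a contradiction.

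\emph{The graph $(K,E)$ has no cycle.} Suppose that $Z$ is the vertex set of a cycle. By minimality, there is a completion in which all of $K\setminus Z$ score at most $t$. Let each member of $Z$ concede to its successor on the cycle. These concessions concern distinct pairs, so all of $Z$ now score at most $t$. The other scores are unchanged, and we have the same contradiction.

Any connected component of $(K,E)$ is therefore a tree satisfying~\eqref{eq:mm}. \qed
\end{proof}

\begin{example}
Let $n=5$ and $\C=\{l,u,v,w\}$. Set $\mu(u,l)=4$ and $\mu(v,l)=\mu(w,l)=\mu(u,w)=\mu(w,u)=2$, with all other weights zero. Then $t=1$ and the path $u,v,w$ satisfies~\eqref{eq:mm}, so $l$ is a necessary loser. Now lower $\mu(u,w)$ and $\mu(w,u)$ to $1$, which closes the path into a triangle. If $u$ concedes to $v$, $v$ to $w$, $w$ to $u$, and all three to $l$, then nobody scores more than $1$ and $l$ is a winner.
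\end{example}

\subsection{Weighted Uncovered Set}\label{sec:wuc}

Fix $l$ again, and give each candidate a \emph{threshold}:
\[
\tau(l)=n/2,\qquad \tau(x)=n-\mu(x,l)\quad\text{for }x\ne l.
\]
A \emph{covering tree} is a tree $(K,E)$ with $K\subseteq\C\setminus\{l\}$ such that $\mu(c,x)\ge\tau(x)$ whenever $c\in K$, $x\ne c$ and $\{c,x\}\notin E$, with at least one of these inequalities strict. Written out, the inequalities are $\mu(c,l)\ge n/2$ and $\mu(c,x)+\mu(x,l)\ge n$. Theorem~4 of~\cite{cgm} asserts that $l$ is a necessary wUC-loser exactly when a covering tree exists. Ties can make this fail.

\begin{example}\label{ex:counter}
Let $n$ be even and $\C=\{l,u,v,w\}$. Set $\mu(u,l)=n$ and $\mu(v,l)=\mu(w,l)=n/2$, with all other weights zero.

Candidate $l$ is a necessary loser. Indeed, in a completion $\mu'$ we may assume by symmetry that $\mu'(v,w)\ge n/2$. Then $v$ strictly covers $l$ unless $\mu'(v,u)=0$ and $\mu'(v,w)=n/2$. In that case $w$ strictly covers $l$ unless $\mu'(w,u)=0$ as well. But then $u$ receives $n$ against everybody and strictly covers $l$.

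Yet there is no covering tree. Since $\tau(v)=\tau(w)=n/2>0$, each vertex of such a tree must be adjacent to every member of $\{v,w\}$ other than itself. So the tree contains the edge $\{v,w\}$, and it cannot contain $u$, which would create a triangle. For the single edge $\{v,w\}$, all the required inequalities are equalities.
\end{example}

The step that fails in~\cite{cgm} concerns a tree with no strict inequality. It prevents the members of the tree from strictly covering $l$, but does not account for the candidates outside the tree, such as $u$ above. The next theorem repairs the statement.

\begin{theorem}\label{th:wuc}
Let $G=(\C,\mu)$ be a partial $n$-weighted tournament. Candidate $l$ is a necessary \textup{wUC}-loser of $G$ if and only if there is a directed graph $(K,A)$, with $K\subseteq\C\setminus\{l\}$ and no directed cycle of length at least three, such that
\begin{equation}\label{eq:wuc}
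\mu(c,x)\ge\tau(x)\qquad\text{whenever } c\in K,\ x\in\C\setminus\{c\}\text{ and }(c,x)\notin A,
\end{equation}
with at least one of these inequalities strict.
\end{theorem}

\begin{proof}
Say that $c\ne l$ \emph{clears} in a completion $\mu'$ if $\mu'(c,x)\ge\tau(x)$ for all $x\ne c$, with at least one inequality strict. Since $\mu'(l,x)\le\tau(x)$ for $x\ne l$, a candidate that clears strictly covers $l$. The converse holds once everybody has conceded to $l$, as then $\mu'(l,x)=\tau(x)$. These concessions raise no weight of a rival of $l$, so whoever clears after them cleared before. Hence $l$ is a necessary loser if and only if somebody clears in every completion.

($\Leftarrow$) Taking $x=l$ in~\eqref{eq:wuc} gives $\tau\le n/2$ on $K$. Suppose that nobody clears in $\mu'$. By hypothesis, some $c\in K$ strictly exceeds a threshold in $\mu'$. As $c$ does not clear, $\mu'(c,x)<\tau(x)$ for some $x$. By~\eqref{eq:wuc} we have $(c,x)\in A$, so $x\in K$ and
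\[
\mu'(x,c)>n/2\ge\tau(c).
\]
Thus $x$ also strictly exceeds a threshold, and we can repeat the step from $x$. The resulting walk eventually closes a directed cycle of $(K,A)$ on which each vertex receives less than $n/2$ against its successor. Such a cycle has length at least three, a contradiction.

($\Rightarrow$) Take an inclusion-minimal set $K\subseteq\C\setminus\{l\}$ such that some member of $K$ clears in every completion. It is nonempty. Let $A$ consist of the pairs $(c,x)$ of distinct members of $K$ with $\mu(c,x)<\tau(x)$.

\emph{Condition~\eqref{eq:wuc} holds.} Otherwise $\mu(c,x)<\tau(x)$ for some $c\in K$ and $x\notin K$. Take a completion in which no member of $K\setminus\{c\}$ clears, and let $c$ concede to $x$. Then no member of $K$ clears, a contradiction.

\emph{There is no directed cycle of length at least three.} If $Z$ is the vertex set of one, take a completion in which no member of $K\setminus Z$ clears, and let each member of $Z$ concede to its successor. The pairs involved are distinct, so again no member of $K$ clears.

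\emph{Some inequality in~\eqref{eq:wuc} is strict.} Otherwise, for every $c\in K$ we have $\mu(c,x)=\tau(x)$ for $x\notin K$ and $\mu(c,x)\le\tau(x)$ for $x\in K\setminus\{c\}$. Taking $x=l$ shows that $n$ is even and $\tau=n/2$ on $K$. We can therefore complete $G$ by tying every pair inside $K$ and letting each member of $K$ concede to each nonmember. Every member of $K$ then meets all thresholds with equality, so none of them clears. \qed
\end{proof}

In Example~\ref{ex:counter}, the graph on $\{u,v,w\}$ with arcs $(u,v)$, $(u,w)$, $(v,w)$ and $(w,v)$ satisfies Theorem~\ref{th:wuc}. The strict inequality is $\mu(u,l)>n/2$.

We finish by recovering Theorem~4 of~\cite{cgm} for every $n$ for which it holds. The case $n=1$ is their characterization for the uncovered set.

\begin{corollary}\label{cor:odd}
For every $n$, if a covering tree exists then $l$ is a necessary \textup{wUC}-loser. If $n$ is odd, the converse also holds.
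\end{corollary}

\begin{proof}
Replacing each edge of a covering tree by two opposite arcs gives a directed graph as in Theorem~\ref{th:wuc}. Conversely, given such a graph $(K,A)$, take a strongly connected component $K'$ that no arc leaves. Every arc inside $K'$ lies on a directed cycle, which must have length two. So these arcs are the two orientations of the edges of a connected undirected graph $(K',E)$. A cycle in it would give a directed cycle of length at least three, so it is a tree. It inherits its inequalities from~\eqref{eq:wuc}, and $\mu(c,l)\ge n/2$ is strict when $n$ is odd. \qed
\end{proof}

\section{Conclusion}

The tree that certifies a necessary maximin loser can be read directly from a minimal set of rivals that cannot all be held to a low score. The same choice gives a characterization for the weighted uncovered set, which reduces to a tree when the number of voters is odd.

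We have not revisited the results of~\cite{cgm} on the top cycle, on Borda and Copeland (whose characterization goes back to Schwartz~\cite{schwartz}), or on the size of smallest explanations. One of the size results is affected by Example~\ref{ex:counter}. In any completion of that example, $2n$ comparisons suffice to make $l$ a necessary wUC-loser, whereas the formula in Theorem~8 of~\cite{cgm} gives at least $2n+1$. Theorem~\ref{th:wuc} offers a starting point for finding the correct formula when $n$ is even.

\end{document}
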